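# A Short Regret Proof for Online Negotiation in Real-Time Peer-to-Peer Electricity Markets, With a Correction to the Asynchronous Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo et al. state an $O(\sqrt T)$ regret bound for an asynchronous online consensus alternating direction method of multipliers (ADMM) in peer-to-peer (P2P) electricity markets. That theorem cannot be proved at full strength, because it is false: a two-agent market satisfies all its assumptions and has linear regret. We prove a corrected theorem by a short potential argument. It assumes convex Lipschitz costs, bounded power ranges, and optimal trades of bounded total variation. For the original mechanism, it gives the published bound with smaller constants, provided that all agents are always active and every link joins a producer to a consumer. For a modified mechanism, it gives $O(\sqrt T)$ regret for all agent types and every schedule with a known delay bound. The cumulative violation of the balance and total-power constraints is also $O(\sqrt T)$. No assumption on price variation is needed.**

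***Index Terms*—Real-time P2P markets, online consensus ADMM, bounded delay, non-stationary regret, counterexample.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $NC_{n,t}$, $f_t$ | Net cost of agent $n$ and of the whole market. |
| $R(T)$ | Regret over $T$ periods. |
| $N$, $M$ | Numbers of agents and of ordered links. |
| $\rho,\eta$ | Penalty factors. |
| $\tau$, $\upsilon$ | Delay bound and forgetting factor. |
| $\omega_n$, $\mathcal K_t$ | Neighbors of agent $n$ and set of admissible bids. |
| $E_t$, $\hat E_t$, $E_t^*$ | Bids, final trades and optimal trades. |
| $F_t$, $\lambda_t$ | Consensus quantities and prices. |

## I. Introduction

A real-time P2P electricity market leaves little time for negotiation, and some participants may be unavailable in any given period. Guo, Pinson, Wu, Chen, Yang and Yang [1] address both problems by running one ADMM iteration per period among the agents that are active. A companion paper [2] also develops the online approach to these markets. The main theorem of [1] asserts $O(\sqrt T)$ regret against the optimal trades of each period, under any schedule with bounded delay.

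The closest earlier analysis is that of Wang and Banerjee [3], who bound the regret of synchronous online ADMM against a fixed comparator. Matamoros [4] studies an asynchronous version for consensus problems. Unequal update rates are known to bias asynchronous and federated methods toward a reweighted objective [5], [6]. Damped updates are a standard way to tolerate delays [7], and Zhang et al. [8] use them to solve a fixed P2P scheduling problem under random activation.

We show that a reweighting bias also affects the mechanism of [1] and invalidates its theorem. We know of no earlier correction. Our positive results are therefore weaker in scope than the published statement: they either restrict the market or change the mechanism. Table I summarizes them.

**TABLE I: Regret under the assumptions of Section IV**

| Mechanism | Schedule | Links | Result |
|---|---|---|---|
| Original | Bounded delay | Arbitrary | Can be linear (Proposition 1) |
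| Original | Always active | Producer–consumer | Published bound holds (Corollary 1) |
| Corrected | Known delay bound | Arbitrary | $O(\sqrt T)$ (Theorem 1) |

The contributions are the following.

- We give a counterexample to [1, Theorem 1] for every forgetting factor $\upsilon\in(0,1)$. At $\upsilon=1$ the published bound is not finite.
- We prove both positive results of Table I by one argument. Strong convexity gives a one-period inequality, and its spare square pays for the projection step. The subgradient identities, the price assumption and the reindexing over idle periods in [1] are not needed.
- We modify the mechanism so that asynchrony adds only one use of Jensen's inequality to the potential argument.

Several ingredients are borrowed. The one-period inequality and the use of its spare square follow [3], in the three-point form of [9]. The treatment of a moving comparator is Zinkevich's [10]. Following a scaling procedure through an $\ell_1$ error is familiar from iterative proportional fitting [11]. Keeping $\tau$ copies of a state resembles the treatment of delay in [12].

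Section II gives the market model and Section III the two mechanisms. Section IV states the results, Section V presents the counterexamples, and Section VI concludes. The upper bounds are proved in the appendices.

## II. Real-Time P2P Electricity Market Model

### A. Peer-to-Peer Trading

We use the model of [1]. There are $N$ agents on an undirected graph, with $M\le N(N-1)$ ordered links $e=(n,m)$, $m\in\omega_n$. A trade array $X$ assigns a quantity $X_{nm}$ to each ordered link, positive for a sale by $n$. Write

$$X_n=\sum_{m\in\omega_n}X_{nm},\qquad X^{\rm a}_{nm}=\frac{X_{nm}-X_{mn}}2,\qquad X^{\rm s}_{nm}=\frac{X_{nm}+X_{mn}}2 .$$

The array is *balanced* if $X^{\rm s}=0$ and *symmetric* if $X^{\rm a}=0$. Inner products, the Euclidean norm $\|\cdot\|$ and the norm $\|\cdot\|_1$ are taken over ordered links. Balanced arrays are orthogonal to symmetric ones, and $\|X^{\rm s}\|_1\le\|X\|_1$.

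Let $\mathcal K_t$ be the set of arrays that satisfy

$$\underline E_{n,t}\le X_n\le\overline E_{n,t},\qquad
\begin{cases}X_{nm}\ge0,& n\text{ a producer},\\ X_{nm}\le0,& n\text{ a consumer},\\ \underline E_{n,t}\le X_{nm}\le\overline E_{n,t},& n\text{ a prosumer}.\end{cases}\tag{1}$$

The two bounds are nonnegative for a producer, nonpositive for a consumer, and enclose zero for a prosumer.

The theorem of [1] uses $L=2\max_n(\overline E_n-\underline E_n)$, with no time index on the bounds. We read $[\underline E_n,\overline E_n]$ as the whole range of agent $n$: the smallest interval that contains its initial value $0$ and every $[\underline E_{n,t},\overline E_{n,t}]$. This interval contains $X_{nm}$ for all $X\in\mathcal K_t$.

### B. Social Welfare Maximization Problem

Agent $n$ has a convex net cost $NC_{n,t}$, revealed at the start of period $t$. Put $f_t(X)=\sum_n NC_{n,t}(X_n)$. We assume that $\mathcal K_t$ contains a balanced array, and let $E_t^*$ minimize $f_t$ among such arrays. The regret of the final trades $\hat E_t$ is

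$$R(T)=\sum_{t=1}^T\big[f_t(\hat E_t)-f_t(E^*_t)\big].\tag{2}$$

## III. Asynchronous Real-Time P2P Electricity Market Negotiation Mechanisms

A link is *active* when both its agents are active, and *idle* otherwise. Period 1 is the initialization, and updates take place for $t\ge2$. Both mechanisms use the link terms

$$q_{e,t}(x)=-\lambda_{e,t-1}x+\frac\rho2(x-F_{e,t-1})^2+\frac\eta2(x-E_{e,t-1})^2.\tag{3}$$

### A. Original Market Mechanism

Let $\bar t_n$ be the last period before $t$ in which agent $n$ was active. The updates of [1, eqs. (12)–(14)] are as follows.

- **Power Updates**: Bids on idle links stay fixed. An active agent $n$ chooses its other bids, subject to (1), to minimize

$$G_{n,t}(X_n)+\sum_{m\in\omega_n}q_{nm,t}(X_{nm}),\qquad G_{n,t}=\sum_{l=\bar t_n+1}^t\upsilon^{t-l}NC_{n,l}.\tag{4}$$

- **Price Updates**: Idle links keep their values of $F$ and $\lambda$. On active links these are replaced by

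$$\tilde F_t=E_t^{\rm a},\qquad \tilde\lambda_t=\lambda_{t-1}-\rho E_t^{\rm s}.\tag{5}$$

### B. Corrected Market Mechanism

The correction gives every period the same weight on every link. Call $w_{e,t}=(F_{e,t},\lambda_{e,t})$ the *state* of link $e$. Call $\tilde w_{e,t}=(\tilde F_{e,t},\tilde\lambda_{e,t})$, defined by (5), its *proposal*.

- **Power Updates**: Bids are defined for all links and periods by

$$E_t=\operatorname*{argmin}_{X\in\mathcal K_t}\ f_t(X)+\sum_e q_{e,t}(X_e).\tag{6}$$

- **Price Updates**: An idle link keeps its state. If $e$ is active at $t$ and was previously active at $\bar t\ge t-\tau$, then

$$w_{e,t}=\frac1\tau\Big[\sum_{l=\bar t+1}^t\tilde w_{e,l}+\big(\tau-(t-\bar t)\big)\,w_{e,\bar t}\Big].\tag{7}$$

From zero initial values, $F_t$ remains balanced and $\lambda_t$ remains symmetric.

Nobody waits for an idle neighbor. Problem (6) separates by agent, and the link states of an idle agent do not change. That agent can therefore record its costs and bounds, and solve its at most $\tau$ outstanding problems when it returns. To evaluate (7), each end of the link sends one number, the sum of its bids over periods $\bar t+1,\dots,t$.

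### C. Projection-based Power Update Process

The final trades are obtained by alternating two steps on the active links of an array $X$. The *averaging step* replaces $X_{nm}$ by $X^{\rm a}_{nm}$. The *rescaling step* moves $X_n$ toward its nearest point $c_n$ in $[\underline E_{n,t},\overline E_{n,t}]$. An agent with $X_n=c_n$ changes nothing in this step.

The original process starts from $E_t$ and rescales by

$$X_{nm}\leftarrow X_{nm}\,c_n/X_n.\tag{8}$$

The corrected process starts from $E_t$ on active links and from the agreed quantities $F_{t-1}$ on idle links. It rescales by

$$X_{nm}\leftarrow X_{nm}+(c_n-X_n)\frac{|X_{nm}|}{\sum_{k\in\omega_n}|X_{nk}|},\tag{9}$$

with no change if the denominator is zero. When an agent's trades have one sign and are not all zero, (8) and (9) agree.

The output is $\hat E_t$. Our bounds hold after any number of steps, so any stopping rule may be used.

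## IV. Market Analysis

### A. Regret Analysis

We keep the labels that the assumptions have in [1].

**Assumption 1.** *For all agents, links and periods:*

*(a) The costs are convex and $S$-Lipschitz on an interval containing $[\underline E_n,\overline E_n]$ and the final totals $\hat E_{n,t}$. This refers to $G_{n,t}$ for the original mechanism and to $NC_{n,t}$ for the corrected one.*

*(b) $E_1=F_1=\hat E_1=\lambda_1=0$.*

*(c) $(E^*_{e,t})^2\le\min\{D_1,D_2\}$.*

*(d) $NC_{n,t}(E_{n,t})-NC_{n,t}(E^*_{n,t})\le J$.*

*(e) $\sum_{t=2}^T|E^*_{e,t}-E^*_{e,t-1}|\le P$.*

*(f) $|\lambda_{e,t}-\lambda_{e,t-1}|\le\Lambda$.*

*(g) Each link is active in period 1 and at least once in any $\tau$ consecutive periods.*

In [1], $D_2$ bounds the squared optimal consensus quantities. These equal the optimal trades, which explains the form of (c). In (g) we also allow $\tau=1$.

Theorem 1 of [1] asserts that, under Assumption 1, the original mechanism with $\rho=\eta=\sqrt T$ satisfies

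$$R(T)\le\frac{N(N-1)}{\upsilon^\tau}\Big(\frac{D_1+D_2+\Lambda^2+S^2}{2}+LP\Big)\sqrt T+\frac{NJ}{\upsilon^\tau(1-\upsilon)}.\tag{10}$$

**Proposition 1.** *For every $\upsilon\in(0,1)$ there is a two-agent market in which the original mechanism with $\rho=\eta=\sqrt T$ satisfies Assumption 1, with $\tau=2$ and constants independent of $T$, and*

$$R(T)\ge\upsilon T-3\sqrt T\qquad(T\ge4).$$

*Hence (10) fails for all large $T$.*

*Proof.* See Section V-A. □

The following theorem takes the place of (10).

**Theorem 1.** *Under Assumption 1(a)–(e) and (g), the corrected mechanism with $\eta=\tau\rho=\sqrt T$ satisfies*

$$R(T)\le N(N-1)\Big(\frac{D_1+D_2+\tau S^2}{2}+LP\Big)\sqrt T+NJ.\tag{11}$$

*Proof.* See Appendix A. □

**Corollary 1.** *Suppose that all agents are always active and every link joins a producer to a consumer. Under Assumption 1(a)–(e), the original mechanism with $\rho=\eta=\sqrt T$ satisfies (11) with $\tau=1$. In particular, it satisfies (10) for all $\upsilon\in(0,1)$, $\tau\ge1$ and $\Lambda\ge0$.*

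*Proof.* Here $G_{n,t}=NC_{n,t}$, so (4)–(5) coincide with (6)–(7) for $\tau=1$. Averaging and rescaling keep producers' trades nonnegative and consumers' trades nonpositive, so (8) coincides with (9). Theorem 1 now applies. □

The restriction on links serves only to identify (8) with (9). The corollary thus also covers any always-active run in which each agent that must rescale has trades of one sign, not all zero.

To compare the constants for general $\tau$, suppose each $NC_{n,t}$ is $S$-Lipschitz. The resulting Lipschitz bound for $G_{n,t}$ over all admissible schedules is $S_G=S\sum_{j=0}^{\tau-1}\upsilon^j$. The arithmetic–geometric mean inequality gives $S_G^2\ge\tau^2\upsilon^{\tau-1}S^2$. Hence the right side of (11) is at most that of (10) evaluated with $S_G$.

### B. Desirable Properties of the Corrected Mechanism

*1) Market efficiency:* If the constants in Theorem 1 do not depend on $T$, then $\limsup_{T\to\infty}R(T)/T\le0$.

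*2) Long-run feasibility:* The projection process may stop before balance and the total-power bounds both hold. Measure the remaining violation by

$$v_t=\|\hat E^{\rm s}_t\|_1+\sum_n\operatorname{dist}\big(\hat E_{n,t},[\underline E_{n,t},\overline E_{n,t}]\big).$$

**Proposition 2.** *Under the hypotheses of Theorem 1, there is a constant $H$, depending only on the graph and the agent types, such that*

$$\sum_{t=2}^Tv_t\le M\Big(\frac{D_1+D_2+\tau(SH+1)^2}{2}+LP\Big)\sqrt T.$$

*Proof.* See Appendix B. □

*3) Revenue adequacy:* If the process stops after an averaging step, then $\hat E_t$ is balanced. The payments then sum to $\langle\lambda_t,\hat E_t\rangle=0$.

## V. Counterexamples

### A. The Impact of Unequal Activity

We prove Proposition 1. Put $g=1+\upsilon$. Take two linked prosumers with bounds $[-1,1]$ and costs

$$NC_{1,t}(x)=gx,\qquad NC_{2,t}(x)=x.$$

In every period the optimum is for agent 2 to sell one unit to agent 1, so $f_t(E_t^*)=-\upsilon$.

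Let agent 1 be always active, and let agent 2 be active in odd periods. At each negotiation $t=3,5,\dots$ we have

$$G_{1,t}(x)=gx=\upsilon x+x=G_{2,t}(x).$$

The mechanism therefore cannot distinguish the two agents.

Suppose that before a negotiation both bids equal $y/\sqrt T$ and the price is $g+\mu$, where $y^2+\mu^2\le4$. This holds initially with $(y,\mu)=(0,-g)$. Then $F=0$, and both agents minimize

$$-\mu x+\frac{\sqrt T}{2}\Big[x^2+\big(x-y/\sqrt T\big)^2\Big].$$

The unconstrained minimizer and the price update give

$$y'=\frac{\mu+y}2,\qquad \mu'=\mu-y'=\frac{\mu-y}2,\qquad y'^2+\mu'^2=\frac{y^2+\mu^2}2.\tag{12}$$

Thus $|y'|\le2$, and this minimizer is feasible for $T\ge4$. By induction, the two bids are always equal, their size is at most $2/\sqrt T$, and each price change is at most 2. Assumption 1 holds with

$$S=\Lambda=\tau=2,\qquad D_1=D_2=P=1,\qquad J=L=4.$$

In odd periods, averaging the equal bids gives $\hat E_t=0$. In even periods the final quantities are the unchanged bids, as in [1, eq. (16)], and their total cost is at least $-6/\sqrt T$. (If the last settled trade is carried forward instead, that cost is zero.) Hence $R(T)\ge\upsilon T-3\sqrt T$. □

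For example, at $\upsilon=0.9$ and $T=10^4$ the regret is at least $8700$, while the right side of (10) is below $2322$.

The conclusion does not depend on two details of the formulation.

*1) The price index:* In [1, eq. (12a)] the price is printed as $\lambda_t$, although [1, eqs. (10), (22)] correspond to $\lambda_{t-1}$, as in (3). With the printed index, (12) becomes $y'=(\mu+y)/3$ and $\mu'=(2\mu-y)/3$. This also contracts $y^2+\mu^2$, so the proof is unchanged.

*2) Activity without a partner:* Add a copy of agent 2, linked only to agent 1 and active in period 1 and in even periods. Give it the cost $gx$ in period 2, and widen agent 1's bounds to $[-2,2]$. Agent 1 now always has an active partner. Both links follow (12), so all final trades are $O(T^{-1/2})$. The optimum still gains at least $\upsilon$ per period, so the regret remains linear.

The example locates an error in the published proof. The first inequality of [1, eq. (23)] sums over active neighbors only, although $E_{n,t}-E^*_{n,t}$ involves all neighbors. For agent 1 in an even period of the two-agent market, its right side is zero and its left side is close to $g$.

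### B. The Impact of Frozen Trades

There is also an obstacle that no choice of weights removes. Link a consumer with fixed demand 1 to two producers with bounds $[0,1]$. After period 1, let the producers be active alternately. For even $T$, give them unit costs $(1,2)$ in the first half of the horizon and $(2,1)$ in the second. Then $\tau=2$ and $P=1$.

Consider any trades that are balanced, satisfy (1), and stay unchanged on idle links. Only one of the two sales can change at a time, and their sum is fixed, so both are constant. Every constant split has regret $T/2$. A mechanism with sublinear regret under all bounded-delay schedules must therefore let idle trades move or tolerate some infeasibility.

## VI. Conclusion

The asynchronous regret theorem of [1] is false as stated. Its bound does hold for always-active producer–consumer markets, without the price assumption. The same short argument gives $O(\sqrt T)$ regret under any bounded-delay schedule for the mechanism defined by (6), (7) and (9).

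Some limitations remain. The corrected mechanism must know $\tau$, and returning agents must make up their missed local updates. Balance and the total-power bounds are jointly guaranteed only in the cumulative sense of Proposition 2. As in [1], the projection does not enforce the single-trade limits in (1). We have not determined whether (10) holds in always-active markets when the original rule (8) rescales trades of mixed sign.

## Appendix A: Proof of the Sublinear Regret Upper Bound

For $t\ge2$, let $U_t=E_t-F_{t-1}$. We first bound the effect of the projection in terms of $U_t$. We then bound the regret of the bids with $\frac\rho2\|U_t\|^2$ to spare.

*1) The projection.* Put $Q(X)=\sum_n|X_n-E_{n,t}|+\|X^{\rm s}\|_1$. We claim that

$$Q(\hat E_t)\le\|U_t\|_1.\tag{13}$$

Split $U_t=U^{\rm act}+U^{\rm idle}$ according to the links. The starting array is $E_t-U^{\rm idle}=F_{t-1}+U^{\rm act}$. Since $F_{t-1}$ is balanced, initially $Q\le\|U^{\rm idle}\|_1+\|U^{\rm act}\|_1=\|U_t\|_1$.

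Neither step increases $Q$. Averaging subtracts $X^{\rm s}$, since idle links are already balanced. It removes the second term of $Q$ and adds at most as much to the first. In rescaling, the trades of agent $n$ all move in one direction, by a total amount $\delta_n\le|c_n-X_n|$. The point $c_n$ lies between $X_n$ and the feasible total $E_{n,t}$. So the first term falls by $\sum_n\delta_n$, and the second rises by at most $\sum_n\delta_n$. This proves (13).

*2) One period.* For a balanced array $Z$, define

$$\psi_Z(F,\lambda)=\frac\rho2\|F-Z\|^2+\frac1{2\rho}\|\lambda\|^2 .$$

Take $Z=E_t^*$. The objective $h$ of (6) is $(\rho+\eta)$-strongly convex and is minimized over $\mathcal K_t$ at $E_t$. Hence $h(E_t)+\frac{\rho+\eta}2\|E_t-Z\|^2\le h(Z)$. Orthogonality and (5) give $\langle\lambda_{t-1},Z\rangle=0$ and

$$\frac\rho2\|E_t-Z\|^2-\langle\lambda_{t-1},E_t\rangle+\frac{\|\lambda_{t-1}\|^2}{2\rho}
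=\frac\rho2\|E^{\rm a}_t-Z\|^2+\frac{\|\lambda_{t-1}-\rho E_t^{\rm s}\|^2}{2\rho}=\psi_Z(\tilde w_t).$$

Substitute these identities and drop the nonnegative term $\frac\eta2\|E_t-E_{t-1}\|^2$ to get

$$f_t(E_t)-f_t(Z)+\frac\rho2\|U_t\|^2\le\frac\eta2\|E_{t-1}-Z\|^2-\frac\eta2\|E_t-Z\|^2+\psi_Z(w_{t-1})-\psi_Z(\tilde w_t).\tag{14}$$

*3) The potential.* At the end of period $t$, give each link $e$ a list $W_{e,t}$ of $\tau$ pairs. It consists of the proposals made after the link's latest active period, padded with copies of $w_{e,t}$. By (g), there is at least one such copy. Define

$$\Phi_t(Z)=\frac\eta2\|E_t-Z\|^2+\sum_e\ \sum_{(x,p)\in W_{e,t}}\Big[\frac\rho2(x-Z_e)^2+\frac{p^2}{2\rho}\Big]\ \ge0 .$$

In period $t$, one copy of $w_{e,t-1}$ in each list is replaced by $\tilde w_{e,t}$. If $e$ is active, (7) then replaces every entry by the mean of the list. By Jensen's inequality, this second operation cannot increase $\Phi$. The right side of (14) is therefore at most $\Phi_{t-1}(Z)-\Phi_t(Z)$.

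*4) Summation.* Every bid $E_{e,t}$ is within $L/2$ of every optimal trade $E^*_{e,l}$. So is every quantity $x$ in a list of link $e$, because $E^{\rm a}_t-E_l^*=(E_t-E_l^*)^{\rm a}$ and taking means preserves the bound. On each link, the squares in $\Phi$ that involve $Z$ have total weight $(\eta+\tau\rho)/2=\sqrt T$. Factoring differences of squares gives

$$\Phi_{t-1}(E^*_t)-\Phi_{t-1}(E^*_{t-1})\le L\sqrt T\,\|E^*_t-E^*_{t-1}\|_1 .$$

By (b), $\Phi_1(E_1^*)=\sqrt T\|E_1^*\|^2$. Summing (14) and using (c) and (e), we obtain

$$\sum_{t=2}^T\Big[f_t(E_t)-f_t(E^*_t)+\frac\rho2\|U_t\|^2\Big]\le M\Big(\frac{D_1+D_2}2+LP\Big)\sqrt T.\tag{15}$$

Finally, (a), (13) and the inequality $S|u|\le\frac\rho2u^2+\frac{S^2}{2\rho}$ give

$$f_t(\hat E_t)-f_t(E_t)\le S\|U_t\|_1\le\frac\rho2\|U_t\|^2+\frac{M\tau S^2}{2\sqrt T}.$$

Sum this over $t\ge2$ and apply (15). Period 1 contributes at most $NJ$ by (b) and (d). Since $M\le N(N-1)$, (11) follows. □

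## Appendix B: Proof of the Constraint Violation Bound

We use Hoffman's theorem [13]. For each matrix $A$ there is a constant $H$ such that, whenever $\{z:Az\le b\}$ is nonempty, every $x$ lies within $\ell_1$ distance $H\|(Ax-b)_+\|_1$ of that set.

Apply it to (1) together with $\pm X^{\rm s}\le0$. The matrix depends only on the graph and the agent types. The bids $E_t$ violate only balance, by $\|E_t^{\rm s}\|_1=\|U_t^{\rm s}\|_1\le\|U_t\|_1$. So some feasible array lies within $H\|U_t\|_1$ of $E_t$, and

$$f_t(E^*_t)\le f_t(E_t)+SH\|U_t\|_1 .$$

Also $\frac\rho2\|U_t\|^2\ge(SH+1)\|U_t\|_1-M(SH+1)^2/(2\rho)$. Each summand in (15) is therefore at least

$$\|U_t\|_1-\frac{M\tau(SH+1)^2}{2\sqrt T}.$$

Since $v_t\le Q(\hat E_t)\le\|U_t\|_1$ by (13), summation proves Proposition 2. □
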